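\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\hat{\mathbb E}}
\newcommand{\lE}{\check{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbf U}
\newcommand{\BB}{\mathbf B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\ls}{\underline{\sigma}}
\newcommand{\us}{\bar{\sigma}}

\begin{document}

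\begin{center}
{\Large\bf A short proof of the principle of optimality for stochastic control
with non-degenerate G-Brownian motion}

\vskip12pt
Claude. Autonomous unpublished manuscript
\end{center}

\vskip12pt

\noindent{\bf Abstract:} We give a short proof of Fei and Fei's principle of
optimality for systems driven by a non-degenerate G-Brownian motion. The
hypotheses are the original ones: the control space is a separable metric space,
and the data are uniformly continuous, uniformly Lipschitz in the state and
bounded at the origin. We first show that the optimal cost from a random initial
state is the G-expectation of the value function at that state. The principle
then follows by writing one infimum as two. The HJB equation for a smooth value
function is deduced, and an example shows that the principle can fail when the
lower volatility is zero.

\vskip12pt

\noindent{\bf MR(2020) Subject Classification} 93E20; 60H30; 60G65

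\section{Introduction}

A controller may be uncertain about the outcome of a noise and also about its
law. When the second uncertainty concerns volatility, Peng's G-expectation $\E$
and G-Brownian motion \cite{P} provide a model, and a conservative controller
minimizes the G-expectation of a cost. The basic result on this problem is the
principle of optimality of Fei and Fei \cite[Theorem 3.6]{FF}. Our purpose is to
prove it, under their assumptions, by a simpler argument.

First, let us recall where the difficulty lies. The proof in \cite{FF} follows
the classical one (cf.\ Yong and Zhou \cite{YZ}). It conditions on the past at an
intermediate time and glues nearly optimal controls along a Borel partition of the
state space. However, the indicator of a Borel event need not belong to Peng's
space $L^1_G$. Hence the admissibility of the glued control, which is asserted in
\cite{FF}, requires an argument.

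Second, we describe the later proofs. Hu, Wang and Zheng \cite{HWZ} showed,
through viscosity solutions of an auxiliary HJB equation, that $L_G^1$ contains the
indicator that a non-degenerate G-Brownian motion lies in a box. On this basis Hu
and Ji \cite{HJ} obtained dynamic programming by their implied partition method.
Hu, Ji and Li \cite{HJL} simplified it by using the density of finitely valued
random variables, and Li \cite{L} carried this over to the case where only one
coordinate of the noise is assumed non-degenerate. The last two proofs are the
simplest that we know. Starting from \cite{HWZ}, they approximate the controls,
show that a quasi-sure essential infimum of conditional costs exists and is
deterministic, and then prove two inequalities by two further approximations.
The papers \cite{HJ,HJL,L} allow more general costs than we do. On the other hand,
they require a compact control set in a Euclidean space and data that are
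Lipschitz in the control, so they do not contain the theorem of \cite{FF}.

Third, we explain our proof. It rests on one identity (Proposition \ref{lift}):
\[
\inf_{w}\ \E\big[\text{cost of the control $w$ from the random state $\xi$ at time $r$}\big]
=\E[V(r,\xi)].
\]
Here $w$ ranges over step controls that depend on finitely many yes-or-no
observations of the noise. If $\xi$ is of the same kind, the identity is just the
independence of increments. Both sides are Lipschitz in $\xi$, so it holds for all
$\xi\in L^2_G$. Since the infimum stands outside $\E$, the identity gives both
inequalities of the principle at once. We need no conditional G-expectation,
essential infimum or viscosity solution, and no compactness of the control space.
From G-calculus we take only the representation of $\E$, the independence of
increments and the solvability of Lipschitz equations.

Next, we record what is borrowed. Lemma \ref{dense} is known in substance. Its
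Gaussian barrier comes from \cite[Lemma 3.4]{HWZ}, although we use it with It\^o's
formula alone, and its density assertion corresponds to \cite[Lemma 4.6]{HJL}. The
nearest point choice in Lemma \ref{approx} is made in the control set in
\cite[Lemma 13]{HJ} and \cite[Lemma 4.4]{L}. We make it among the values of the
coefficients, in the spirit of Filippov's lemma. Freezing the past on a finite
partition is a standard device, used in all of \cite{HJ,HJL,L}, and a conditional
counterpart of the above identity, with an essential infimum, is
\cite[Theorem 20]{HJ}. Treating a random variable or its law as the state is
familiar from McKean--Vlasov control (see, e.g., Pham and Wei \cite{PW}).

Section 2 contains the preliminaries. In Section 3 we prove the principle of
optimality, and then deduce the HJB equation and the versions for an optimistic
controller. Section 4 gives the degenerate example, and Section 5 some closing
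remarks.

\section{Preliminaries}

Let $B$ be the canonical process on the space $\Omega$ of continuous paths
$[0,T]\to\R^d$ starting at $0$. Fix $0<\ls\le\us$, and for symmetric $d\times d$
matrices $\Lambda,\Gamma$ put
\[
\Sigma=\{\Lambda:\ \ls^2I_d\le\Lambda\le\us^2I_d\},\qquad
G(\Gamma)=\tfrac12\sup_{\Lambda\in\Sigma}\operatorname{tr}(\Gamma\Lambda).
\]
Let $\E$ be the corresponding G-expectation. We write $L_{ip}(\Omega^r_s)$ for the
bounded Lipschitz functions of finitely many increments of $B$ within $[r,s]$, and
$L^p_G(\Omega^r_s)$ for its completion under $(\E|\xi|^p)^{1/p}$. The upper index
$r=0$ is omitted. The space $M^p_G(r,T)$ is the completion of the step processes
$\sum_k\xi_kI_{[t_k,t_{k+1})}$, $\xi_k\in L^p_G(\Omega_{t_k})$, under
$(\E\int_r^T|\eta(s)|^pds)^{1/p}$. For $p=2$ the two norms are written $\|\cdot\|$
and $\|\cdot\|_M$. The same notation serves for vectors and matrices. We use three
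standard facts.

\medskip
\noindent{\bf (F1)} (Denis, Hu and Peng \cite{DHP}) On $L^1_G(\Omega_T)$ we have
$\E=\sup_{P\in\cP}E_P$. Here $\cP$ is the set of laws of $\int_0^\cdot\Lambda(s)^{1/2}dW(s)$,
where $W$ is a classical Brownian motion and $\Lambda$ is a progressively
measurable $\Sigma$-valued process. Under each $P\in\cP$, $B$ is a continuous
martingale with $d\langle B\rangle_s/ds\in\Sigma$, and G-It\^o integrals are
ordinary It\^o integrals. This fact also holds for $\ls=0$.

\medskip
\noindent{\bf (F2)} If $A_1,\dots,A_n$ is a partition of $\Omega$ with
$I_{A_i}\in L^2_G(\Omega_r)$, and $\eta_i\in L^2_G(\Omega^r_T)$, then
\[
\E\Big[\sum_iI_{A_i}\eta_i\Big]=\E\Big[\sum_iI_{A_i}\E[\eta_i]\Big].
\]
Indeed, independence of increments \cite[Chapter III]{P} gives
$\E[\xi\cdot\eta]=\E\big[\E[y\cdot\eta]|_{y=\xi}\big]$ for vectors $\xi$ in
$L_{ip}(\Omega_r)$ and $\eta$ in $L_{ip}(\Omega_T^r)$. Both sides are continuous in
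$(\xi,\eta)$ for $\|\cdot\|$, so we may take $\xi=(I_{A_1},\dots,I_{A_n})$.

\medskip
\noindent{\bf (F3)} (Peng \cite[Chapter V]{P}) Put $\BB(s)=(s,B(s))\in\R^{1+d}$.
Suppose that a random matrix $b(s,z)$ is uniformly Lipschitz in $z$ and that
$b(\cdot,z)\in M^2_G(r,T)$ for each $z$. Then for $\xi\in L^2_G(\Omega_r)$ the
equation $Z(s)=\xi+\int_r^sb(q,Z(q))\,d\BB(q)$ has a unique solution in
$M_G^2(r,T)$, and $Z(s)\in L^2_G(\Omega_s)$.

\begin{remark}\label{dom}
If $\eta\in M^1_G$ and $|\eta|\le\zeta\in M^2_G$, then $\eta\in M^2_G$. Indeed, the
truncation of $\eta$ at $\pm N$ lies in $M_G^2$, because convergence in $M^1_G$ of
uniformly bounded processes implies convergence in $M_G^2$. The truncation error is
at most $(\zeta-N)^+$, which tends to $0$ in $M^2_G$ since bounded processes are
dense.
\end{remark}

The principle of optimality involves two times $t$ and $\bar t$. We fix them now,
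with $0\le t<\bar t<T$.

\begin{definition}
A \emph{bit} is a random variable $I_{\{B^i(q')-B^i(q)>c\}}$, where $1\le i\le d$,
$c\in\R$, $q<q'$, and the open interval $(q,q')$ contains neither $t$ nor $\bar t$.
It \emph{lies in} $[r,s]$ if $[q,q']\subset[r,s]$. A map from $\Omega$ to any set is
\emph{elementary on} $[r,s]$ if it is a function of finitely many bits lying in
$[r,s]$.
\end{definition}

\begin{lemma}\label{dense}
The real random variables that are elementary on $[r,s]$ form a dense subspace of
$L^2_G(\Omega^r_s)$.
\end{lemma}

\begin{proof}
Consider a bit lying in $[r,s]$, and put $Y(\tau)=B^i(\tau)-B^i(q)-c$ for
$\tau\in[q,q']$. Let $\rho=\ls^2/(2\us^2)$ and
$\Psi(\theta,y)=\theta^{-\rho}\exp(-y^2/(2\us^2\theta))$. For
$\lambda\in[\ls^2,\us^2]$,
\[
\frac\lambda2\Psi_{yy}
=\Big(\frac{\lambda y^2}{2\us^4\theta^2}-\frac{\lambda}{2\us^2\theta}\Big)\Psi
\le\Big(\frac{y^2}{2\us^2\theta^2}-\frac\rho\theta\Big)\Psi=\Psi_\theta .
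\]
By It\^o's formula, $\Psi(\delta^2+q'-\tau,Y(\tau))$ is a bounded supermartingale
under each $P\in\cP$, for every $\delta>0$. Hence
\[
\delta^{-2\rho}e^{-1/(2\us^2)}\,P(|Y(q')|\le\delta)\le E_P\Psi(\delta^2,Y(q'))\le(q'-q)^{-\rho}.
\]
So $P(|Y(q')|\le\delta)\to0$ uniformly in $P$ as $\delta\downarrow0$, and the bit is
the limit in $\|\cdot\|$ of $(Y(q')^+/\delta)\wedge1\in L_{ip}(\Omega^r_s)$. A real
function of finitely many bits is a Lipschitz function of them, so it also belongs
to $L_G^2(\Omega^r_s)$.

For the density, write a member of $L_{ip}(\Omega^r_s)$ as a Lipschitz function of
scalar increments $X$ that straddle neither $t$ nor $\bar t$. Replace each $X$ by
$X_n=-n+\frac1n\sum_{j=-n^2}^{n^2-1}I_{\{X>j/n\}}$. The result is elementary, and
$\|X-X_n\|\le\|1+X^2\|/n\to0$.
\end{proof}

\section{The principle of optimality}

Let $\U$ be a nonempty separable metric space. For an initial time $r\in[0,T]$ and
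a $\U$-valued control $u$, the state in $\R^m$ obeys
\begin{equation}\label{state}
dx(s)=f(s,x(s),u(s))\,ds+g(s,x(s),u(s))\,dB(s),\quad s\in[r,T],\qquad x(r)=x .
\end{equation}
We denote the solution by $x(s;r,x,u)$. The following assumption and problem are
those of \cite{FF}.

\begin{assumption}\label{A}
The functions $f,g,\Phi_1$ on $[0,T]\times\R^m\times\U$, with values in $\R^m$,
$\R^{m\times d}$, $\R$ respectively, and the function $\Phi_2:\R^m\to\R$ are
uniformly continuous. For some constant $L$, each of them is $L$-Lipschitz in $x$
and is bounded by $L$ at $x=0$.
\end{assumption}

\begin{problem}\label{prob}
Find
\[
V(r,x)=\inf_{u\in\cU[r,T]}\E\Big[\int_r^T\Phi_1(s,x(s),u(s))\,ds+\Phi_2(x(T))\Big].
\]
The admissible class $\cU[r,T]$ consists of the maps $u:[r,T]\times\Omega\to\U$
with the following properties.

\noindent(i) $u$ is adapted to the increments of $B$ after time $r$.

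\noindent(ii) For each $x$, equation \eqref{state} has a unique solution in the
sense of G-calculus. That is, $x(\cdot)\in M_G^2$, and the integrands
$f(\cdot,x(\cdot),u(\cdot))$ and $g(\cdot,x(\cdot),u(\cdot))$ belong to $M^1_G$ and
$M^2_G$ respectively.

\noindent(iii) $\Phi_1(\cdot,x(\cdot),u(\cdot))\in M^1_G$ and
$\Phi_2(x(T))\in L^1_G(\Omega_T)$.
\end{problem}

As usual, we make the running cost a coordinate of the state. For
$z=(x,y)\in\R^{m+1}$ and $a\in\U$, the system becomes
\begin{equation}\label{Z}
dZ(s)=F(s,Z(s),u(s))\,d\BB(s),\qquad
F(s,z,a)=\begin{pmatrix}f(s,x,a)&g(s,x,a)\\ \Phi_1(s,x,a)&0\end{pmatrix},
\end{equation}
where $F$ is $3L$-Lipschitz in $z$ and $|F(s,0,a)|\le3L$. We write $Z^{r,\xi,u}$ for
the solution with $Z(r)=\xi$.

For $r\in\{0,t,\bar t\}$, let $\cE_r$ be the set of $\U$-valued step processes on
$[r,T]$, with deterministic partitions, whose value on each step $[t_k,t_{k+1})$ is
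elementary on $[r,t_k]$. By Lemma \ref{dense} and the continuity of $F$ in time,
(F3) applies to these controls. Thus $Z^{r,\xi,w}$ exists for all $w\in\cE_0$ and
$\xi\in L^2_G(\Omega_r)$. Applying (F3) to the G-Brownian motion $B(r+\cdot)-B(r)$,
we also get
\begin{equation}\label{future}
\cE_r\subset\cU[r,T],\qquad Z^{r,z,v}(s)\in L^2_G(\Omega^r_s)\quad
\text{for }v\in\cE_r,\ z\in\R^{m+1}.
\end{equation}

In the next three statements Assumption \ref{A} holds and $r\in\{t,\bar t\}$. The
first is the usual Gronwall estimate.

\begin{lemma}\label{stab}
Let $\xi,\xi'\in L^2_G(\Omega_r)$, $\alpha\in M^2_G(r,T)$, $w\in\cE_0$ and
$Z(s)=\xi+\int_r^s\alpha\,d\BB$. Then, with $K$ depending only on $L,T,\us$,
\[
\|Z(s)-Z^{r,\xi',w}(s)\|\le K\big(\|\xi-\xi'\|+\|\alpha-F(\cdot,Z,w)\|_M\big),\qquad s\in[r,T].
\]
\end{lemma}

\begin{proof}
Put $\Delta=Z-Z^{r,\xi',w}$ and $C=2(T+\us^2)$. For $P\in\cP$, the Cauchy--Schwarz
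inequality and It\^o's isometry give
\[
E_P|\Delta(s)|^2\le2\|\xi-\xi'\|^2+4C\|\alpha-F(\cdot,Z,w)\|_M^2+36CL^2\int_r^sE_P|\Delta(q)|^2dq .
\]
Apply Gronwall's inequality and take the supremum over $P$.
\end{proof}

Taking first $Z=Z^{r,\xi,w}$ and then $Z\equiv z$, and enlarging $K$, we obtain
\begin{equation}\label{lip}
\|Z^{r,\xi,w}(s)-Z^{r,\xi',w}(s)\|\le K\|\xi-\xi'\|,\qquad
\|Z^{r,z,w}(s)\|\le K(1+|z|).
\end{equation}

\begin{lemma}\label{approx}
For $u\in\cU[r,T]$ and $z\in\R^{m+1}$ there are $w_n\in\cE_0$ such that
$\|Z^{r,z,w_n}(s)-Z^{r,z,u}(s)\|\to0$ for all $s\in[r,T]$.
\end{lemma}

\begin{proof}
Put $Z=Z^{r,z,u}$ and $\alpha=F(\cdot,Z,u)$. Since $|\alpha|\le3L(1+|x(\cdot)|)$,
Remark \ref{dom} shows that $\alpha$, and hence $Z$, belongs to $M_G^2(r,T)$. Let
$\varepsilon>0$. By Lemma \ref{dense} there are step processes $Z',\alpha'$ on a
common partition $(t_k)$ of $[r,T]$, with values on $[t_k,t_{k+1})$ elementary on
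$[0,t_k]$, such that $\|Z-Z'\|_M+\|\alpha-\alpha'\|_M\le\varepsilon$. Refine the
partition so that $|F(s,\cdot,\cdot)-F(t_k,\cdot,\cdot)|\le\varepsilon$ for
$s\in[t_k,t_{k+1})$.

On this step $(Z',\alpha')$ takes finitely many values. For each of them choose a
point $a\in\U$ that minimizes $|F(t_k,Z',a)-\alpha'|$ up to $\varepsilon$. Together
with a constant value before $r$, these choices define $w\in\cE_0$. For every
$a\in\U$ and $s\in[t_k,t_{k+1})$, the two numbers
\[
|F(s,Z(s),a)-\alpha(s)|\qquad\text{and}\qquad|F(t_k,Z'(s),a)-\alpha'(s)|
\]
differ by at most $e(s)=\varepsilon+3L|Z(s)-Z'(s)|+|\alpha(s)-\alpha'(s)|$. The
first vanishes at $a=u(s)$, and $w(s)$ minimizes the second up to $\varepsilon$.
Therefore $|F(s,Z(s),w(s))-\alpha(s)|\le2e(s)+\varepsilon$. Since
$\|e\|_M=O(\varepsilon)$, Lemma \ref{stab} gives the claim.
\end{proof}

For $s\in[r,T]$ and a Lipschitz function $\varphi:\R^{m+1}\to\R$, define
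\[
S_{r,s}\varphi(z)=\inf_{v\in\cE_r}\E\big[\varphi(Z^{r,z,v}(s))\big].
\]
By \eqref{lip}, $S_{r,s}\varphi$ is finite and Lipschitz. We come to the identity
announced in the introduction.

\begin{proposition}\label{lift}
For every $\xi\in L^2_G(\Omega_r)$,
\begin{equation}\label{key}
\inf_{w\in\cE_0}\E\big[\varphi(Z^{r,\xi,w}(s))\big]=\E\big[S_{r,s}\varphi(\xi)\big].
\end{equation}
Consequently, for every $z\in\R^{m+1}$,
\begin{equation}\label{same}
\inf_{u\in\cU[r,T]}\E\big[\varphi(Z^{r,z,u}(s))\big]
=\inf_{w\in\cE_0}\E\big[\varphi(Z^{r,z,w}(s))\big]=S_{r,s}\varphi(z).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{lip}, both sides of \eqref{key} are Lipschitz in $\xi$. By Lemma
\ref{dense} we may therefore assume that $\xi$ is elementary on $[0,r]$.

Let $w\in\cE_0$. Every bit lies in $[0,r]$ or in $[r,T]$. Consider the finitely many
bits of the first kind that occur in $\xi$ or $w$, and partition $\Omega$ into sets
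$A_1,\dots,A_n$ according to their values. On $A_i$, the variable $\xi$ equals a
constant $z_i$, and $w$ agrees on $[r,T]$ with some $v_i\in\cE_r$. As $I_{A_i}$ can
be moved inside integrals starting at $r$, uniqueness gives
$Z^{r,\xi,w}=\sum_iI_{A_i}Z^{r,z_i,v_i}$. By \eqref{future} and (F2),
\begin{equation}\label{freeze}
\E\big[\varphi(Z^{r,\xi,w}(s))\big]
=\E\Big[\sum_iI_{A_i}\,\E\big[\varphi(Z^{r,z_i,v_i}(s))\big]\Big].
\end{equation}
The right side is at least $\E[S_{r,s}\varphi(\xi)]$. Conversely, on such a
partition any $v_1,\dots,v_n\in\cE_r$ combine into a member $w$ of $\cE_0$, for
which \eqref{freeze} holds. If each $v_i$ is $\varepsilon$-optimal for
$S_{r,s}\varphi(z_i)$, the right side is at most
$\E[S_{r,s}\varphi(\xi)]+\varepsilon$. This proves \eqref{key}.

The second equality in \eqref{same} is the case $\xi=z$. The first term of
\eqref{same} is at least the second by Lemma \ref{approx}, and at most the third
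because $\cE_r\subset\cU[r,T]$.
\end{proof}

We can now prove the main theorem, which is \cite[Theorem 3.6]{FF}.

\begin{theorem}[Principle of optimality I]\label{main}
Let $\ls>0$ and let Assumption \ref{A} hold. For all $0\le t\le\bar t\le T$ and
$x\in\R^m$,
\begin{equation}\label{dpp}
V(t,x)=\inf_{u\in\cU[t,T]}\E\Big[\int_t^{\bar t}\Phi_1(s,x(s;t,x,u),u(s))\,ds
+V\big(\bar t,x(\bar t;t,x,u)\big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
The cases $\bar t=t$ and $\bar t=T$ are immediate, so let $t<\bar t<T$. Put
$z=(x,0)$, $\varphi(x',y)=\Phi_2(x')+y$ and $\psi=S_{\bar t,T}\varphi$. By
\eqref{same}, $\psi(x',y)=V(\bar t,x')+y$. Following $w\in\cE_0$ before $\bar t$ and
$w'\in\cE_0$ afterwards gives a member of $\cE_0$, and every member arises in this
way. Using in turn \eqref{same}, uniqueness for \eqref{Z}, \eqref{key} and
\eqref{same} again, we get
\begin{align*}
V(t,x)&=\inf_{w\in\cE_0}\E\big[\varphi(Z^{t,z,w}(T))\big]
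=\inf_{w\in\cE_0}\ \inf_{w'\in\cE_0}\E\big[\varphi\big(Z^{\bar t,\,Z^{t,z,w}(\bar t),\,w'}(T)\big)\big]\\
&=\inf_{w\in\cE_0}\E\big[\psi(Z^{t,z,w}(\bar t))\big]
=\inf_{u\in\cU[t,T]}\E\big[\psi(Z^{t,z,u}(\bar t))\big].
\end{align*}
The last expression is the right side of \eqref{dpp}.
\end{proof}

\begin{remark}\label{rem}
By \eqref{same}, when $t<\bar t<T$ the infimum in \eqref{dpp} may be restricted to
$\cE_t$. By \eqref{lip} and \eqref{same}, $V$ is Lipschitz and of linear growth in
$x$, uniformly in time.
\end{remark}

The rest of this section derives the companion results
\cite[Theorems 3.7, 3.9 and 3.10]{FF}. For $a\in\U$ and $\phi\in C^{1,2}$ put
\[
L_G(a)\phi(t,x)=\phi_t(t,x)+\phi_x(t,x)\cdot f(t,x,a)
+G\big(g^\top(t,x,a)\phi_{xx}(t,x)g(t,x,a)\big).
\]
Here we use one more standard fact \cite[Chapter IV]{P}: for a process
$\Gamma\in M^1_G$ with values in the symmetric matrices,
\begin{equation}\label{mart}
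\E[N(\Gamma)]=0,\qquad\text{where }\
N(\Gamma)=\frac12\int_t^{\bar t}\operatorname{tr}\big(\Gamma(s)\,d\langle B\rangle_s\big)
-\int_t^{\bar t}G(\Gamma(s))\,ds .
\end{equation}

\begin{theorem}[HJB equation I]\label{hjb}
Let $\ls>0$, let Assumption \ref{A} hold, and suppose that
$V\in C^{1,2}([0,T]\times\R^m)$. Then $V(T,\cdot)=\Phi_2$ and
\[
\inf_{a\in\U}\{L_G(a)V(t,x)+\Phi_1(t,x,a)\}=0,\qquad(t,x)\in[0,T)\times\R^m .
\]
\end{theorem}

\begin{proof}
The terminal condition holds by definition. Fix $(t,x)$, let $H(a)$ be the
expression in braces, which is bounded in $a$, and put $p=V_x(t,x)$,
$Q=V_{xx}(t,x)$. Let $\bar t=t+h$ with $h\downarrow0$. All estimates below are
uniform in $v\in\cE_t$ and $P\in\cP$. By the Burkholder--Davis--Gundy and Gronwall
inequalities, $D(s)=x(s;t,x,v)-x$ satisfies $E_P|D(s)|^4\le C(s-t)^2$. Write
\[
V(t+h,x+y)-V(t,x)=hV_t(t,x)+p\cdot y+\tfrac12y\cdot Qy+R(h,y).
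\]
Given $\varepsilon>0$, Taylor's formula for small $y$ and the linear growth of $V$
for the remaining $y$ give $|R(h,y)|\le\varepsilon(h+|y|^2)+C_\varepsilon|y|^4$ for
all small $h$. Hence $E_P|R(h,D(\bar t))|=o(h)$. By It\^o's formula,
\[
E_P\big[p\cdot D(\bar t)+\tfrac12D(\bar t)\cdot QD(\bar t)\big]
=E_P\Big[\int_t^{\bar t}(p+QD)\cdot f\,ds
+\frac12\int_t^{\bar t}\operatorname{tr}\big(g^\top Qg\,d\langle B\rangle_s\big)\Big],
\]
with $f,g$ evaluated at $(s,x(s),v(s))$. The term containing $QD$ is $O(h^{3/2})$.
Replacing $(s,x(s))$ by $(t,x)$ changes $f,g,\Phi_1$ by at most $L|D(s)|+o(1)$, and
so changes the expected integrals by $o(h)$. With
$\Gamma^v(s)=(g^\top Qg)(t,x,v(s))$, we obtain
\[
E_P\Big[\int_t^{\bar t}\Phi_1(s,x(s),v(s))\,ds+V(\bar t,x(\bar t))\Big]-V(t,x)
=E_P\Big[\int_t^{\bar t}H(v(s))\,ds+N(\Gamma^v)\Big]+o(h).
\]
Take the supremum over $P$ and then the infimum over $v$. The left side becomes $0$
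by Theorem \ref{main} and Remark \ref{rem}. By \eqref{mart}, the G-expectation on
the right is at least $h\inf H$, and it equals $hH(a)$ when $v\equiv a$. Thus
$0=h\inf H+o(h)$.
\end{proof}

An optimistic controller uses $\lE[\xi]=-\E[-\xi]$ in place of $\E$ in Problem
\ref{prob}. Let $\widetilde V$ be the resulting value function, and put
$\widetilde G(\Gamma)=-G(-\Gamma)$.

\begin{theorem}[Principle of optimality II and HJB equation II]
Let $\ls>0$ and let Assumption \ref{A} hold. Then \eqref{dpp} holds with
$\lE,\widetilde V$ in place of $\E,V$. If moreover
$\widetilde V\in C^{1,2}([0,T]\times\R^m)$, then the conclusion of Theorem \ref{hjb}
holds with $\widetilde V,\widetilde G$ in place of $V,G$.
\end{theorem}

\begin{proof}
The lemmas and the norms are unchanged. In Proposition \ref{lift} and Theorem
\ref{main}, we used only that the functional applied to the costs is monotone,
preserves constants, is $1$-Lipschitz for $\|\cdot\|$ and satisfies (F2). These
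properties pass from $\E$ to $\lE$ by a change of sign. In the proof of Theorem
\ref{hjb}, take the infimum over $P$ and replace $N(\Gamma^v)$ by $-N(-\Gamma^v)$.
This is the same expression with $\widetilde G$ for $G$, and
$\lE[-N(-\Gamma^v)]=0$ by \eqref{mart}.
\end{proof}

\section{The role of the lower volatility bound}

The condition $\ls>0$, which is part of the setting of \cite{FF}, entered only in
Lemma \ref{dense}. Li \cite[Section 3]{L} points out that for degenerate noise a
two-point control set may admit only deterministic controls. The following example
shows that the principle itself can fail, even when $\U$ is an interval.

\begin{example}
Let $d=m=1$, $\ls=0$, $\us=1$, $T=2$, $\U=[-1,1]$ and
\[
f(s,x,a)=2(s-1)^+a,\qquad g(s,x,a)=(1-s)^+,\qquad\Phi_1=0,\qquad\Phi_2(x)=(1-|x|)^+ .
\]
Assumption \ref{A} holds. From any state at time $1$, one of the constant controls
$\pm1$ leads to $|x(2)|\ge1$. So $V(1,\cdot)=0$, and the right side of \eqref{dpp}
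vanishes for $t=0$, $\bar t=1$. We show that $V(0,0)>0$.

Under an admissible control, the state started from $(0,0)$ ends at
\[
Y=\int_0^1B(s)\,ds+\eta,\qquad\text{with }\eta\in L^1_G(\Omega_2),\ |\eta|\le1 .
\]
It suffices to bound $\E[\Phi_2(Y)]$ from below uniformly over all such $\eta$. By
density and truncation we may take $\eta\in L_{ip}(\Omega_2)$, so that $Y$ is a
continuous function on $\Omega$. For a classical Brownian motion $W$ and
$s\in[0,1]$, put
\[
Y_s=Y(W(\cdot\wedge s)),\qquad X_s=\int_0^1W(q\wedge s)\,dq=\int_0^s(1-q)\,dW(q).
\]
The process $Y_s$ is continuous and adapted, and $|Y_s-X_s|\le1$. The time-changed
Brownian motion $X$ visits both $1$ and $-1$ with a probability $\kappa>0$ that does
not depend on $\eta$. On that event $Y_s$ has a zero. Let $\tau$ be its first zero,
with $\tau=1$ if there is none. Since $\ls=0$, the law of $W(\cdot\wedge\tau)$
belongs to $\cP$. Hence $\E[\Phi_2(Y)]\ge E[\Phi_2(Y_\tau)]\ge\kappa$, and so
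$V(0,0)\ge\kappa$.
\end{example}

\section{Conclusion}

Controls built from finitely many bits can be cut and glued without leaving their
class, and for $\ls>0$ they approximate every admissible trajectory. Under
Assumption \ref{A} this yields the identity \eqref{key}, from which the principle of
optimality follows for both attitudes towards ambiguity. The metric and the
separability of $\U$ played no part in the argument, since only finitely many points
of $\U$ are chosen at each stage. We have not treated the recursive costs of
\cite{HJ,HJL}, nor the consumption problem of \cite[Section 4]{FF}, whose data do
not satisfy Assumption \ref{A}.

\end{document}
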